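# Asymptotically Optimal ReLU Depth for Every Homogeneous Curve Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(V\gamma)(t)=\sum_jA_j\gamma(Mt-j)$ have a fixed finite matrix mask, and let $\gamma:\mathbb R\to\mathbb R^p$ be a continuous piecewise linear curve supported in a window preserved by $V$. The iterates $V^n\gamma$ are known to be outputs of ReLU networks of fixed width and depth $O(n)$. We determine how far this bound can be lowered for each individual mask and seed. If $V^n\gamma$ has $b_n$ breakpoints, then, with unrestricted real weights, its least depth at any sufficiently large width $W$ is

$$
\Big(1+O\Big(\frac{\log\log W}{\log W}\Big)\Big)\frac{\log(1+b_n)}{\log W}+O(1).
$$

The constants depend neither on $n$ nor on the numerical values of the data. Moreover, $1+b_n$ grows either exponentially or like an integer power of $n$. At a fixed large width, the optimal depth is therefore bounded, logarithmic, or linear. The logarithmic case occurs for vector-valued curves and never for scalar functions.

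For stationary affine forcing we determine the depth up to a constant factor, and we show that the conclusion fails for stage-dependent forcing. We also prove that a continuous, compactly supported refinable curve which is not piecewise linear has, at a fixed large width, a best approximation error that is either exponential or doubly exponential in the depth.

## 1. Introduction

### 1.1. Background and motivation

Daubechies et al. [4] proved that the iterates of a scalar binary refinement operator, started from a compactly supported continuous piecewise linear (CPwL) function, are outputs of ReLU networks of fixed width and linear depth. Bolorkhuu and Gantumur [1] extended this to curves $\gamma:\mathbb R\to\mathbb R^p$ and operators

$$
(V\gamma)(t)=\sum_{j\in\mathbb Z}A_j\gamma(Mt-j),
$$

with an integer $M\ge2$ and finitely many nonzero $A_j\in\mathbb R^{p\times p}$. Linear depth has since been reached for affine forcing [2, 3], level-dependent masks [5], and lattice refinement [6]. These constructions spend a fixed number of layers on each refinement step.

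The standard lower bound counts pieces [7]: a network of width $W$ and depth $D$ has fewer than $(W+1)^D$ breakpoints. Hence linear depth is needed for examples such as the Koch polygons. This does not identify the depth needed for a given mask, since breakpoints can cancel. For general CPwL functions the counting bound is also far from sharp, because a generic function with $b$ breakpoints needs on the order of $b$ parameters. We prove that for homogeneous refinement iterates it is always asymptotically attained.

The difficulty is that the surviving breakpoints are described by nonvanishing matrix products. For instance, let

$$
A_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad A_1=A_0^{-1},\qquad A_2=\begin{pmatrix}0&0\\1&0\end{pmatrix}.
$$

For binary digits $q_i$, the product $A_2A_{q_1}\cdots A_{q_s}A_2$ vanishes exactly when zeros and ones are equally many. Finite automata cannot recognize this, so the classical growth gaps for automatic sets and regular languages [8, 9] do not apply.

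The closest work we know on such sets of words is Kwapisz's theory of cocyclic subshifts [10] and the pumping lemma of Jacob and Reutenauer [11, Chapter 3]. We need information at each single length, uniform in the matrix entries, and in a form that a network can use.

### 1.2. Main results

Write $\operatorname{br}(f)$ for the number of breakpoints of $f$. Let $D_W(f)$ be the least depth of a fully connected ReLU network of width at most $W$ that equals $f$ on $\mathbb R$. Weights and biases are arbitrary real numbers. In contrast with [1], we claim no bound on their size.

**Theorem 1.1 (Optimal depth).** *Let $V$ preserve the support window $[0,L]$, where $L\ge1$ is an integer. Let $\gamma:\mathbb R\to\mathbb R^p$ be CPwL, supported in $[0,L]$, with at most $m$ breakpoints, and put $b_n=\operatorname{br}(V^n\gamma)$. There is $C=C(M,p,L,m)$ such that, for all $n\ge1$ and $W\ge C$,*

$$
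\frac{\log(1+b_n)}{\log(W+1)}\le D_W(V^n\gamma)\le\Big(1+C\frac{\log\log W}{\log W}\Big)\frac{\log(1+b_n)}{\log W}+C. \tag{1.1}
$$

Since $\log(1+b_n)=O(n)$, this contains the width and depth bounds of the main theorem of [1], with the same dependence of the constants. The next theorem identifies the possible growth rates.

**Theorem 1.2 (Trichotomy).** *Under the same assumptions, there is $C=C(M,p,L,m)$ such that one of the following holds.*

1. *$1+b_n\ge2^{n/C}$ for all $n\ge1$.*
2. *For some integer $0\le k\le C$, one has $C^{-1}n^k\le1+b_n\le Cn^k$ for all $n\ge1$.*

*Consequently, for fixed $W\ge C$, the depth $D_W(V^n\gamma)$ is $\Theta(n)$, $\Theta(\log n)$, or $\Theta(1)$. Every exponent $k$ occurs with $p=k+1$. If $p=1$, the second alternative forces $k=0$.*

Thus linear depth is necessary unless logarithmic depth suffices. In the scalar setting of [4], it is necessary unless one hidden layer of bounded width suffices. The gap persists for approximation.

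**Theorem 1.3 (Limit curves).** *Let $V$ preserve $[0,L]$, and let $\gamma_\infty=V\gamma_\infty$ be a continuous curve, supported in $[0,L]$, that is not CPwL. Fix $W\ge C(M,p,L)$ and put*

$$
E_D=\inf\{\|\gamma_\infty-f\|_{L^\infty(\mathbb R)}:D_W(f)\le D\}.
$$

*As $D\to\infty$, either $\log(1/E_D)\asymp D$ or $\log\log(1/E_D)\asymp D$, with constants depending on $V,\gamma_\infty,W$. The second case occurs for $p=2$ and never for $p=1$.*

### 1.3. Structure of the paper

Section 2 encodes breakpoints by words. Section 3 attaches a multiplicity to each word and proves the growth alternatives. Section 4 uses the same multiplicity to build networks that read a variable number of digits per layer. Section 5 treats examples, affine forcing, limit curves, and stage-dependent forcing.

## 2. Preliminaries and notation

Unless stated otherwise, constants depend only on $M,p,L,m$ and may change from line to line. CPwL functions have finitely many breakpoints.

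### 2.1. The counting bound

Depth is the number of hidden layers and is at least one. On an interval where one layer is affine, the next creates at most $W$ breakpoints. Hence

$$
1+\operatorname{br}(f)\le(W+1)^{D_W(f)}, \tag{2.1}
$$

which is the lower bound in (1.1). A compactly supported CPwL curve with $b$ breakpoints is realized by one hidden layer of width $b$.

### 2.2. The cascade identity

Applying $V$ to narrow hats shows that the window hypothesis is equivalent to $A_j=0$ for $j\notin[0,(M-1)L]$. Therefore

$$
b_{n+1}\le ML\,b_n, \tag{2.2}
$$

and larger windows are preserved too. We increase $L$ by one, so that all iterates vanish outside $[0,L-1]$.

Put $d=pL$ and $\Sigma=\{0,\dots,M-1\}$. We use the vectorization of [1], but on $[-1,1]$:

$$
G^n(x)=\big(V^n\gamma(x+l-1)\big)_{l=1}^L\in\mathbb R^d,\qquad (T_q)_{kl}=A_{q+M(k-1)-(l-1)}.
$$

For a word $w=q_1\cdots q_j$ over $\Sigma$, let

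$$
T_w=T_{q_1}\cdots T_{q_j},\qquad [w]=\sum_iq_iM^{j-i},\qquad F_w(y)=\frac{[w]+y}{M^j}.
$$

The *cell* of $w$ is $F_w[0,1)$. For $|w|\le n$ we have

$$
G^n(F_w(y))=T_wG^{n-|w|}(y),\qquad y\in[-1,1]. \tag{2.3}
$$

For one letter, substitute $j=q+M(k-1)-(l-1)$ in the definition of $V$. The terms with $l\notin\{1,\dots,L\}$ vanish because $y+l-1\notin(0,L-1)$. The general case follows by induction.

Write $a(\zeta)=\sum_jA_j\zeta^j$, and write $v(\zeta)=\sum_lv_l\zeta^{l-1}$ for a vector with blocks $v_1,\dots,v_L$. Comparing coefficients for $n=1$ and iterating gives

$$
a(\zeta^{M^{n-1}})\cdots a(\zeta)\,v(\zeta)=\sum_{w\in\Sigma^n}\zeta^{[w]}(T_wv)(\zeta^{M^n}). \tag{2.4}
$$

In particular, the transition matrices of $V^n$ are the $T_w$ with $|w|=n$.

### 2.3. Active words

Among the vectors

$$
G^0(y)-\tfrac{1-y}2G^0(-1)-\tfrac{1+y}2G^0(1),\qquad y\in[-1,1], \tag{2.5}
$$

choose a basis of their span, and let $H$ have these columns. If the span is zero, put $H=0$. A word $w$ is *active* if $T_wH\ne0$. By (2.3), a word $w\in\Sigma^n$ is active exactly when $G^n$ is not affine on $F_w[-1,1]$. Let $\beta_n$ be the number of active words of length $n$.

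**Lemma 2.1.** *Every breakpoint of $G^n$ in $[0,1)$ lies in the cell of an active word of length $n$, and $\beta_n/2\le b_n\le mL\beta_n$.*

*Proof.* The first claim holds because $[0,1)\subset(-1,1)$. A breakpoint of $V^n\gamma$ has the form $F_w(y)+l-1$, where $w$ is active and $y$ is the fractional part of a breakpoint of $\gamma$. This gives the upper bound. Each active $w$ has a breakpoint in one of the intervals $F_w(-1,1)+l-1$, and a point lies in at most two such intervals. This gives the lower bound. ∎

## 3. Multiplicity and the growth theorem

Sections 3.1–3.3 apply to an arbitrary matrix $H$, with constants independent of its entries.

### 3.1. Multiplicity of a word

For $w\in\Sigma^j$, define its *multiplicity* by

$$
\kappa(w)=\min_{\psi(T_w)\ne0}\#\{w'\in\Sigma^j:\psi(T_{w'})\ne0\},
$$

where $\psi$ ranges over linear functionals on $\mathbb R^{d\times d}$. If $T_w=0$, put $\kappa(w)=\infty$. Always $\kappa(w)\ge1$.

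**Lemma 3.1.**

1. *$\kappa(uw)\ge\kappa(u)\kappa(w)$ for all words $u,w$.*
2. *An active word $w\in\Sigma^n$ has $\kappa(w)\le\beta_n$.*
3. *For $\rho\ge1$, at most $d^2\rho$ words of any given length have $\kappa\le\rho$.*

*Proof.* The first part is the usual distance argument for product codes. If $\psi(T_uT_w)\ne0$, at least $\kappa(u)$ words $u'$ of length $|u|$ satisfy $\psi(T_{u'}T_w)\ne0$. For each of them, at least $\kappa(w)$ words $w'$ of length $|w|$ satisfy $\psi(T_{u'}T_{w'})\ne0$.

For the second part, let $\psi(X)$ be an entry of $XH$ that is nonzero at $X=T_w$.

For the third, choose words $w_1,w_2,\dots$ of the given length with $\kappa(w_i)\le\rho$, together with minimizing functionals $\psi_i$. Require each new $T_{w_i}$ to be annihilated by all earlier functionals. The matrix $(\psi_i(T_{w_{i'}}))$ is triangular with nonzero diagonal, so the process stops after at most $d^2$ steps. Every word being counted is then detected by some $\psi_i$, and each $\psi_i$ detects at most $\rho$ words. ∎

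The next lemma is a finite version of the periodicity argument of Morse and Hedlund [12].

**Lemma 3.2.** *Let $\pi=(d^2)!$. If $z=z_0z_1z_2z_3$ with $z_i\in\Sigma^\pi$ and $z_1\ne z_2$, then $\kappa(z)\ge2$.*

*Proof.* Suppose $\kappa(z)=1$. Then all factors of $z$ have multiplicity one. There are $d^2+1$ positions for a factor of length $4\pi-d^2$, so two of these factors coincide by Lemma 3.1(3). If their positions differ by $s\le d^2$, then letters $i$ and $i+s$ of $z$ agree for $\pi<i\le3\pi$. Since $s$ divides $\pi$, we get $z_1=z_2$. ∎

**Normalization.** Write $n=\pi n'+r$ with $0\le r<\pi$, and replace $(V,\gamma,M,n)$ by $(V^\pi,V^r\gamma,M^\pi,n')$. The iterate, the window, $d$, and $\kappa$ are unchanged. The new $M$ and $m$ are bounded in terms of the old parameters. We work with these normalized data unless stated otherwise.

A *run* is a maximal block of equal letters. After normalization, every word $q_0q_1q_2q_3$ with $q_1\ne q_2$ has $\kappa\ge2$. Discarding the first and last change of letter and taking every fourth remaining change gives

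$$
\text{a word with $r$ runs has at least $\tfrac{r-3}4$ disjoint factors of length $4$ with $\kappa\ge2$.} \tag{3.1}
$$

### 3.2. Pumping at constant length

For $X\in\mathbb R^{d\times d}$, let $\widehat X$ equal $X$ on $\operatorname{im}X^d$ and the identity on $\ker X^d$. This matrix is invertible and commutes with $X$. Call $X$ *$e$-stable* if $\operatorname{rank}X^{e+1}=\operatorname{rank}X^e$. Every matrix is $d$-stable, and an $e$-stable matrix satisfies

$$
X^{e+s}=X^e\widehat X^{\,s},\qquad s\ge0. \tag{3.2}
$$

The following lemma is due to Jacob and Reutenauer [11]. We include a proof.

**Lemma 3.3.** *There is $N=N(d)$ such that every sequence of $N$ matrices has a nonempty consecutive product that is $1$-stable.*

*Proof.* Color each pair of cut points by the rank of the product between them. For large $N$, Ramsey's theorem gives adjacent products $X_1,\dots,X_s$, with $s=2^d+2$, such that all $X_i\cdots X_j$ have the same rank $r$. We may assume $r>0$.

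The product $X_i\cdots X_j$ has image $\operatorname{im}X_i$ and kernel $\ker X_j$. Let $\alpha_i$ and $\omega_j$ be exterior products of bases of these spaces. The product is $1$-stable exactly when $\alpha_i\wedge\omega_j\ne0$. Also $\alpha_{j+1}\wedge\omega_j\ne0$, because $X_jX_{j+1}$ has rank $r$. If no product were $1$-stable, triangularity would make $\alpha_2,\dots,\alpha_s$ independent in a space of dimension at most $2^d$. ∎

**Lemma 3.4 (Transfer).** *Let $z,z'$ have the same positive length, with $T_z$ being $e$-stable and $T_{z'}$ being $e'$-stable. Consider the words*

$$
w_a=u_1\,z^a\,u_2\,(z')^{s-a}\,u_3,\qquad e\le a\le s-e'.
$$

*If one of them is active, then any $d^2$ consecutive ones include an active word.*

*Proof.* The map $\mathcal S(X)=\widehat T_zX\widehat T_{z'}^{-1}$ is invertible on a space of dimension $d^2$. By (3.2), $T_{w_a}H$ is a fixed linear function of $\mathcal S^a$. By the Cayley–Hamilton theorem, any $d^2$ consecutive powers of $\mathcal S$ span all its integer powers. So vanishing at $d^2$ consecutive values forces vanishing at all values. ∎

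### 3.3. The gap at each length

Let $r_n$ be the largest number of runs in an active word of length $n$, or zero if there is no such word. Call a run *long* if it has at least $d$ letters.

**Proposition 3.5.** *Put $\ell=d+d^2$ and $K=2N\ell$. Let $n\ge1$ and $\beta_n>0$.*

1. *If $r_n>K$, then $\beta_n\ge2^{n/C}$.*
2. *If $r_n\le K$, then $\beta_n\asymp n^k$, where $k\ge0$ is the least integer such that every active word of length $n$ has at most $k+1$ long runs.*

*Proof.* (1) Among active words of length $n$ with $r_n$ runs, choose one whose longest run is as long as possible. Call this the main run. Every other run has fewer than $\ell$ letters. Otherwise Lemma 3.4 would shorten it by between $1$ and $d^2$ letters and lengthen the main run, preserving activity and the number of runs.

Since $r_n>2N\ell$, one side of the main run contains $N$ adjacent blocks of length $\ell$. Each contains a change of letter. Lemma 3.3 gives a factor $z$ on that side such that $|z|\le N\ell$, the matrix $T_z$ is $1$-stable, and $z$ contains a change.

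Suppose the main run, with letter $q$, has at least $N\ell^2$ letters. It then contains $(z')^\ell$ for $z'=q^{|z|}$. By Lemma 3.4, for some $1\le i\le d^2$ we can replace $z$ by $z^{1+i}$ and $(z')^\ell$ by $(z')^{\ell-i}$ and keep the word active. The length is unchanged and the number of runs increases, which is impossible.

Hence $n\le N\ell^2+\ell r_n\le2\ell r_n$. Lemma 3.1 and (3.1) now give $\beta_n\ge2^{(r_n-3)/4}\ge2^{n/C}$.

(2) A word of length $n$ is determined by the letters of its runs, the position of a longest run, and the lengths of the other runs. At most $k$ of those lengths are $d$ or more. Thus $\beta_n\le Cn^k$.

For the lower bound, we may assume that $k\ge1$ and $n$ is large. Take an active word with $k+1$ long runs. Its longest run has at least $n/K$ letters. For each other long run in turn, Lemma 3.4 gives at least $\lfloor n/(2K^2d^2)\rfloor$ ways to transfer a length of at most $n/(2K^2)$ from that longest run while preserving activity. The donor run keeps at least $n/(2K)\ge d$ letters. Different choices give different words. ∎

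### 3.4. Proof of the growth alternatives

We prove the assertions about $b_n$ in Theorem 1.2. The depth assertion will follow from Theorem 1.1 and (2.2), and Example 5.1 supplies every exponent. Normalize with $r=0$.

*The type does not depend on $n$.* Let $\beta_n(v)=\#\{w\in\Sigma^n:T_wv\ne0\}$. Fix an integer $0\le k<K$ and put

$$
\mathcal N_n=\{v\in\mathbb R^d:\beta_n(v)\le n^{k+1/2}\}.
$$

For $n$ beyond a constant $n_0$, Proposition 3.5 shows that $v\in\mathcal N_n$ implies $\beta_n(v)\le Cn^k$. We also have

$$
\beta_n(v+v')\le\beta_n(v)+\beta_n(v'),\qquad \sum_q\beta_n(T_qv)=\beta_{n+1}(v)\le M\beta_n(v).
$$

After enlarging $n_0$, it follows that the $\mathcal N_n$ with $n\ge n_0$ are increasing subspaces, and that $\mathcal N_{n+1}=\{v:T_qv\in\mathcal N_n\text{ for all }q\}$. Once two consecutive spaces agree, all later ones agree. The chain is therefore constant from $n_0+d$ on.

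Apply this, for each $k$, to the at most $d$ columns of $H$. Either $\beta_n\ge2^{n/C}$ for all $n\ge C$, or $1+\beta_n\asymp n^k$ with a single $k$. Lemma 2.1 and (2.2) transfer this to $b_n$ at all large original indices. Bounded indices are absorbed in the constants, since in the exponential case no iterate vanishes.

*The scalar case.* Let $p=1$ and suppose the growth is polynomial. Then $\sup_nr_n<\infty$ by Proposition 3.5. We may assume that some nonempty word is active. Choose an active word $w$ with the largest number of runs over all lengths. Let $q$ be its first letter and $v_0$ a nonzero column of $T_wH$.

By maximality, $T_{q'}T_q^iv_0=0$ for all $q'\ne q$ and $i\ge0$. The complex span of the vectors $T_q^iv_0$ therefore contains an eigenvector of $T_q$ that is killed by every other $T_{q'}$. Apply (2.4) with $n=1$ to this vector and remove a power of $\zeta$. We obtain

$$
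a(\zeta)=\alpha\zeta^s\frac{u(\zeta^M)}{u(\zeta)},\qquad \alpha\ne0,\quad u(0)\ne0,\quad\deg u<L.
$$

For a column $v$ of $H$, the left side of (2.4) now telescopes to a nonzero monomial times

$$
\frac{v(\zeta)}{u(\zeta)}\,u(\zeta^{M^n}). \tag{3.3}
$$

Suppose $u$ does not divide $v$. The Taylor coefficients of $v/u$ then never vanish $L$ times in succession, since their recurrence would force all later ones to vanish. The first $M^n$ coefficients of (3.3) are $u(0)$ times those of $v/u$, and they belong to distinct words in (2.4). So $\beta_n\ge\lfloor M^n/L\rfloor$, contrary to polynomial growth.

Thus $u$ divides every column, (3.3) has at most $L^2$ terms, and $\beta_n\le L^3$. Hence $k=0$. ∎

## 4. Adaptive controllers and the depth theorem

### 4.1. Overview

We first show that a discontinuous computation with continuous output costs one layer per step, plus a constant. We then describe a state attached to each prefix of the digit sequence of the input, and a readout that finishes the computation from suitable prefixes. Finally, we reach such a prefix in about $\log\beta_n/\log W$ steps, separately in the two cases of Proposition 3.5.

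### 4.2. Switches and exact repair

A *switch of order $J$* is a map

$$
X\longmapsto\Lambda_0(X)+\sum_{i=1}^J\mathbf 1[\tau_i(X)>0]\,\Lambda_i(X),
$$

with affine maps $\Lambda_i$ and affine scalar tests $\tau_i$. Choosing an affine map according to which of $J+1$ intervals contains one register is a switch of order $J$. When switches are added or run side by side, their orders add. Boundedly many alternatives can thus be computed in parallel and selected afterwards.

The gate below is a variant of [4, Lemma 9]. Taking medians of shifted networks to remove small exceptional regions is an idea of Lu, Shen, Yang and Zhang [13]. Linear extrapolation makes the repair exact.

**Lemma 4.1.** *Let $f$ be CPwL and supported in $[0,L]$. Suppose that on $[-1,L+1]$ it is a composition of $S$ switches of order at most $J\ge1$, between spaces of dimension at most $s$. Then $f$ has an exact realization of width $C_0sJ$ and depth $S+C_0$, with $C_0$ absolute.*

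*Proof.* As functions of the input $t$, all states and tests are bounded and piecewise affine, with finitely many pieces. Choose a finite set $Z$ containing the endpoints and the breakpoints of $f$, such that between its points each test is affine and either identically zero or nowhere zero. Choose $0<\varepsilon\le1/8$ so that the points of $Z$ are more than $20\varepsilon$ apart.

At distance at least $\varepsilon/2$ from $Z$, each test satisfies $\tau\le0$ or $\tau\ge2\delta$, for some $\delta>0$. If $A\delta$ bounds the absolute values of all components of the $\Lambda_i$, then at these inputs

$$
\mathbf 1[\tau>0]\Lambda=\operatorname{ReLU}(\Lambda+A(\tau-\delta))-\operatorname{ReLU}(A(\tau-\delta))
$$

componentwise. We obtain a network $\tilde f$ of width $2s(J+1)$ and depth $S$ that agrees with $f$ there.

Fix $t\in[0,L]$. There is at most one breakpoint in $[t-8\varepsilon,t+8\varepsilon]$. On this interval, each component of $f$ is convex or concave, and is affine on one side of $t$. Hence, for $h\in\{\varepsilon,3\varepsilon,4\varepsilon\}$,

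$$
f(t)=\operatorname{med}\Big\{2f(t-h)-f(t-2h),\ \tfrac{f(t-h)+f(t+h)}2,\ 2f(t+h)-f(t+2h)\Big\} \tag{4.1}
$$

componentwise. Indeed, in the convex case the outer entries are at most $f(t)$, one of them equals $f(t)$, and the middle entry is at least $f(t)$. The concave case is symmetric.

The three choices of $h$ use disjoint sets of sample points. At most one of the twelve points is at distance less than $\varepsilon/2$ from $Z$. Replacing $f$ by $\tilde f$ on the right of (4.1) therefore spoils at most one of the three results, and their median is $f(t)$.

This takes twelve parallel copies of $\tilde f$ and boundedly many further layers. Clamping the input to $[0,L]$ makes the realization valid on $\mathbb R$. ∎

### 4.3. The cascade state and its readout

A first switch writes $t=x+l-1$ with $x\in[0,1)$ and $l\in\mathbb Z$. A last switch outputs block $l$ of $G^n(x)$, or zero if $l\notin\{1,\dots,L\}$. It remains to compute $G^n(x)$. All states below have dimension at most $C$, so Lemma 4.1 permits switches of order $W/C$.

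A *prefix* is a word $w$ of length $j\le n$ whose cell contains $x$. Write $x=F_w(y)$, and let $q$ be the last letter of $w$, with $q=0$ for the empty word. Define the state

$$
X(w)=\Big(j,\ q,\ (1,y)\otimes(1,M^{n-j})\otimes(1,T_w)\otimes\big(1,\widehat T_0^{\,n-j},\dots,\widehat T_{M-1}^{\,n-j}\big)\Big).
$$

Every expression that is multilinear in the four factors is linear in the state. The initial state is affine in $x$. Appending a fixed word $z$ acts linearly on each factor; for example, $y$ becomes $M^{|z|}y-[z]$. Thus

$$
X(wz)=\Lambda_z(X(w))
$$

for an affine map $\Lambda_z$. Reading one digit, unless $j=n$, takes boundedly many switches.

Put $c=Kd$. Call $w$ *final* if $n-j<c+d$, or if every active word of length $n$ that begins with $w$ also begins with $wq^{n-j-c}$. In particular, a prefix with no active extension of length $n$ is final.

**Lemma 4.2 (Readout).** *From the state of a final prefix, $G^n(x)$ is computed by at most $C$ switches of order at most $C$.*

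*Proof.* If $j=n$, then $G^n(x)=T_wG^0(y)$. This is linear in the state on each of the at most $m+1$ intervals where $G^0$ is affine. If $n-j<c+d$, first read the remaining digits.

Otherwise put $w'=wq^{n-j-c}$ and

$$
y'=F_{w'}^{-1}(x)=\xi+M^{n-j-c}(y-\xi),\qquad \xi=\frac q{M-1}.
$$

For each fixed $q$, this is linear in the state. By (3.2), for every letter $q'$ and $0\le i\le c$, the power $T_{q'}^{n-j-i}$ is a fixed matrix times $\widehat T_{q'}^{\,n-j}$.

If $0\le y'<1$, then $w'$ is a prefix. Since $|w'|=n-c$, the second and fourth tensor factors of $X(w')$ are constant. Hence $X(w')$ is an affine function of $X(w)$, and the first case applies.

If $y'<0$, Lemma 2.1 shows that $G^n$ is affine on $[F_w(0),F_{w'}(0)]$. This interval contains $x$ and the cell of $w0^{n-j}$. With $g=G^0(1)-G^0(0)$, extrapolation from that cell gives

$$
G^n(x)=T_wT_0^{n-j}\big(G^0(0)+M^{n-j}y\,g\big).
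$$

If $y'\ge1$, extrapolation from the last cell gives in the same way

$$
G^n(x)=T_wT_{M-1}^{n-j}\big(G^0(1)+M^{n-j}(y-1)g\big).
$$

Both expressions are linear in the state. ∎

### 4.4. The exponential case

We parse the digits into phrases of variable length, as in Tunstall coding [14]. Multiplicity takes the place of inverse probability.

**Proposition 4.3.** *Let $\beta_n\ge1$, let $\rho\ge2$, and let $\lambda\ge1$ be an integer. The state of a final prefix is computed by at most*

$$
\frac{\log\beta_n}{\log\rho}+\frac n\lambda+C
$$

*switches of order $C\rho\lambda^2$.*

*Proof.* By Lemma 3.1, the set $\mathcal T=\{z:|z|<\lambda,\ \kappa(z)\le\rho\}$ is closed under taking initial segments and has at most $d^2\rho\lambda$ elements. It contains the empty word. Call $zq$ a *phrase* if $z\in\mathcal T$ and $zq\notin\mathcal T$. There are at most $Md^2\rho\lambda$ phrases, and their cells partition $[0,1)$. Each phrase has length $\lambda$ or multiplicity greater than $\rho$.

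Parse the digits of $x$ into phrases $z_1z_2\cdots$. If $z_1\cdots z_S$ begins an active word of length $n$, then $\prod_i\kappa(z_i)\le\beta_n$, so

$$
S\le\frac{\log\beta_n}{\log\rho}+\frac n\lambda.
$$

Take $S$ to be the least integer violating this inequality. Then $z_1\cdots z_S$, truncated to length $n$ if necessary, is final.

It remains to spend only one switch per phrase. Number the phrases from zero. Keep the residual $\bar y$ and the length $\bar\jmath$ of the untruncated parse. In step $i$, the value of $\bar y$ identifies $z_i$. Update $(\bar y,\bar\jmath)$ and, using the old $\bar\jmath$, store

$$
\chi=(\lambda+1)\operatorname{index}(z_i)+\min\{\lambda,\max\{n-\bar\jmath,0\}\}.
$$

This integer determines the part $z_i'$ of $z_i$ that lies within the first $n$ digits. In the same step, use the previous value of $\chi$ to apply $\Lambda_{z'_{i-1}}$ to the cascade state. Initially $\chi=0$, which encodes the empty word.

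Each step is a sum of three switches, testing $\bar y$, $\bar\jmath$, and $\chi$, of total order $C\rho\lambda^2$. After $S+1$ steps we have the required state. ∎

### 4.5. The polynomial case

For an integer $J\ge2$, put $\nu=\lceil\log_J(n+1)\rceil$.

**Lemma 4.4 (Skipping).** *Let $I$ be an interval, and let $\Lambda$ be an affine map of a state space that sends the registers $j,y$ to $j+1,My-q$. For integer $0\le j\le n$, the loop "while $y\in I$ and $j<n$, apply $\Lambda$" is executed by $\nu+3$ switches of order $O(J)$.*

*Proof.* Let $a$ be the exit time of $y$ from $I$, capped at $J^\nu-1$, and let $b=n-j$. We must apply $\Lambda^\mu$ with $\mu=\min(a,b)$. Let a subscript $i$ denote rounding down to a multiple of $J^i$, so that $a_\nu=b_\nu=\mu_\nu=0$. For $i=\nu-1,\dots,0$, perform three operations.

1. From a copy of $y$ advanced by $a_{i+1}$ steps, find $a_i$ and advance the copy accordingly. The points surviving $eJ^i$ steps, for $0\le e<J$, form nested intervals, so this is a switch of order $2J$. At the same time, find $b_i$ from $b-b_{i+1}$.
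2. Form $\mu_i=\min(a_i,b_i)$.
3. Apply $\Lambda^{\mu_i-\mu_{i+1}}$. The exponent has only $J$ possible values.

The first operation does not use the results of the other two, and the second does not use the third. They can therefore run side by side with delays of one and two steps. One further switch initializes the registers. ∎

**Proposition 4.5.** *In case (2) of Proposition 3.5, the state of a final prefix is computed by $k\nu+C$ switches of order $CJ$.*

*Proof.* Read $k+1$ batches of $c$ digits, always stopping at length $n$. Between consecutive batches, complete the current run. For this, apply Lemma 4.4 with $\Lambda=\Lambda_q$ and $I=[q/M,(q+1)/M)$ for all $q$ in parallel, and select the result belonging to the last letter read. There are $k$ such skips.

Let $w$ be the resulting prefix, with length $j$ and last letter $q$. Suppose $n-j\ge c+d$, and let $u$ be an active extension of length $n$. The runs of $u$ that are not long have total length less than $c$, so each batch meets a long run. Different batches meet different runs, since each batch starts a new run.

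Thus all of the at most $k+1$ long runs of $u$ begin inside $w$. Fewer than $c$ letters follow the run containing the last letter of $w$. Hence $u$ begins with $wq^{n-j-c}$, and $w$ is final. ∎

### 4.6. Proof of Theorem 1.1

If the normalized index is zero or $\beta_n=0$, then $b_n\le C$ and one hidden layer suffices. Otherwise, Lemmas 4.1 and 4.2 bound the depth by $C$ plus the number of switches needed to reach a final prefix.

If $r_n>K$, apply Proposition 4.3 with $\lambda=\lceil\log^2W\rceil$ and $\rho=W/(C'\lambda^2)$, for a large constant $C'$. We have

$$
\log\rho\ge\log W-C\log\log W,\qquad \beta_n\le2b_n,\qquad n\le C\log(1+b_n),
$$

the last by Proposition 3.5. These estimates give (1.1).

If $r_n\le K$, apply Proposition 4.5 with $J=\lfloor W/C'\rfloor$. Since $k\log(n+1)\le\log(1+b_n)+C$, the depth is at most $\log(1+b_n)/\log J+C$. This also gives (1.1). ∎

## 5. Corollaries and applications

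In this section, constants may depend on all the fixed data.

### 5.1. Examples of logarithmic depth

**Example 5.1.** Let $M=2$ and $A_0=\mathrm{Id}$, and let $A_1$ be the shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_p\mapsto0$. Take $\gamma=he_1$, where $h$ is a hat supported inside $(0,1)$. On the cell of a word with $s$ ones, $V^n\gamma$ is a hat times $A_1^se_1$. Therefore

$$
b_n=3\sum_{s<p}\binom ns\asymp n^{p-1}.
$$

This completes the proof of Theorem 1.2.

**Example 5.2.** Let $\phi$ be the hat on $[0,2]$ with $\phi(1)=1$, and define

$$
(V\gamma)(t)=\Big(\tfrac12\gamma_1(2t)+\gamma_1(2t-1)+\tfrac12\gamma_1(2t-2),\ \ \gamma_1(2t)+\tfrac12\gamma_2(2t)\Big).
$$

The seed $(\phi,0)$ has iterates $\big(\phi(t),\sum_{j=1}^n2^{1-j}\phi(2^jt)\big)$. Their breakpoints are $0,2^{-n},\dots,\frac12,1,2$, so the optimal depth is $\Theta(\log n)$. They converge with error $O(2^{-n})$ to a refinable curve with a kink at every $2^{-j}$. Its approximation error is doubly exponentially small in the depth.

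### 5.2. Stationary affine forcing

Write $V_Bf=Vf+B$.

**Theorem 5.3.** *Let $B$ and $\gamma$ be CPwL and supported in a window $[0,L]$ preserved by $V$. Put $b_n=\operatorname{br}(V_B^n\gamma)$. With constants depending on $V,B,\gamma$,*

$$
D_W(V_B^n\gamma)\asymp1+\frac{\log(1+b_n)}{\log W}\qquad(n\ge1,\ W\ge C),
$$

*and $1+b_n$ is $2^{\Theta(n)}$ or $\Theta(n^k)$ for an integer $k\ge0$. If the breakpoints of $B$ are rational, the sharper bound (1.1) holds as well.*

*Proof.* We start from unnormalized data.

*Step 1: rational forcing.* Suppose $B$ has breakpoints in $Q^{-1}\mathbb Z$ for an integer $Q\ge1$, and put $\Phi(t)=(\phi(Qt-i))_{0\le i<Q}$. The components of $\Phi(Mt-l)$, for $l\ge0$, span the compactly supported linear splines on $[0,\infty)$ that vanish at $0$ and have knots in $(QM)^{-1}\mathbb Z$. So they span the components of $B$ and of $\Phi$.

Thus $(V_B^n\gamma,\Phi)$ is the $n$th iterate of a homogeneous operator that preserves a larger window. Its breakpoint count is $b_n+O(1)$, and Theorems 1.1 and 1.2 apply.

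*Step 2: separating irrational breakpoints.* Call irrationals $s,s'$ equivalent if $M^is-M^{i'}s'\in\mathbb Z$ for some $i,i'\ge0$. In each class that contains breakpoints of $B$ or $\gamma$, choose $\theta\in(0,1)$ so that these breakpoints have the form $(l+\theta)/M^i$. Let $i_0$ bound all the exponents $i\ge0$ that occur.

Let $h_\theta$ be the hat on $[0,1]$ with peak at $\theta$, and call a vector multiple of $h_\theta(M^it-l)$ a hat of *level* $i$. Its peak is its only irrational breakpoint and determines $(\theta,i,l)$. The operator $V$ raises levels by one.

Write $B=B^*+\sum_{i\le i_0}B_i$, where $B^*$ has rational breakpoints and $B_i$ is a sum of hats of level $i$. Decompose $\gamma$ likewise. Put

$$
g=\sum_iV^{i_0-i}B_i,\qquad e=\sum_i\sum_{0\le j<i_0-i}V^jB_i,\qquad\tilde\gamma=V_{B^*+g}^{i_0}(\gamma-e).
$$

Then $B=B^*+g+e-Ve$. For $n_1=n-i_0\ge0$, it follows that

$$
V_B^n\gamma=e+\sum_{0\le j<n_1}V^jg+V_{B^*}^{n_1}\tilde\gamma. \tag{5.1}
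$$

The hats in $e$ have levels below $i_0$, and those in $V^jg$ have level $i_0+j$. The last term consists of hats of levels at least $n$ and a curve with rational breakpoints. No peak in the middle sum can therefore cancel. So $\sigma=\sum_{j<n_1}\operatorname{br}(V^jg)$ satisfies $\sigma\le3b_n$, and

$$
1+b_n\asymp1+\sigma+\operatorname{br}(V_{B^*}^{n_1}\tilde\gamma). \tag{5.2}
$$

Step 1 handles the last term. If some $V^jg$ vanishes, the middle sum is eventually constant. Otherwise Theorem 1.2 shows that $\sigma$ is $2^{\Theta(n)}$ or $\Theta(n^k)$ with $k\ge1$. This proves the growth assertion.

*Step 3: the middle sum.* Split the indices modulo $\pi$. It suffices to treat $\sum_{j<n}V^jg$ for normalized $V$ and a seed $g$ that vanishes at the integers. Let $G^0$ be the vectorization of $g$. Add a register to the state that accumulates $T_wG^0(y)$ before each digit is read. By (2.3), after $n$ digits it holds the vectorized sum.

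Partition $[0,1)$ into $s$ intervals on which $G^0$ is affine and the first digit is constant. On each interval the update is affine. A sequence of $h$ updates is a switch of order at most $s^h$, since the points with a given itinerary form an interval. This gives depth $O(1+n/\log W)$, which suffices when $\sigma$ is exponential.

When $\sigma$ is polynomial, all active words for $g$ have at most some number $K'$ of runs. Apply Lemma 4.4 to the $s$ intervals cyclically. During a run of equal digits the residual moves monotonically, so it visits each interval for at most one stretch. After $s(K'+1)$ cycles, we have read either $n$ digits or a prefix $w$ with more than $K'$ runs.

In the second case, the vectorization of every remaining $V^jg$ is affine on $F_w[0,1]$ by Lemma 2.1. It vanishes at both endpoints, so it vanishes throughout. The register thus already holds the sum. The depth is $O(1+\log n/\log W)$, which suffices because $\sigma$ grows at least linearly.

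Realize the boundedly many parts of (5.1) in parallel and use (5.2). The lower bound is (2.1). ∎

The stationary finite-state and anchored systems of [1, §§4.2–4.4] reduce to such affine recursions, up to adding a fixed anchor. Whenever the resulting data lie in a preserved window, Theorem 5.3 determines their depth.

### 5.3. Approximation of limit curves

*Proof of Theorem 1.3.* Normalize $V$. Define $G^0$, $H$, and active words as in Section 2, with $\gamma_\infty$ as the seed. Then $G^0(F_w(y))=T_wG^0(y)$.

*Upper bounds.* Let $\gamma$ interpolate $\gamma_\infty$ linearly at the integers. By (2.3), $V^n\gamma$ interpolates it on $M^{-n}\mathbb Z$, so $\operatorname{br}(V^n\gamma)\le L\beta_n$.

The error decays exponentially in $n$ by a standard argument [15]. The span $\mathcal U$ of the differences $G^0(y)-G^0(y')$, for $y,y'\in[0,1]$, is invariant under every $T_q$. The numbers $\max_{|w|=n}\|T_w|_{\mathcal U}\|$ control the error, are submultiplicative, and tend to zero by uniform continuity.

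Theorem 1.1 now gives $\log(1/E_D)\ge D/C$ for large $D$. If $\beta_n$ is polynomially bounded, it gives $\log\log(1/E_D)\ge D/C$.

*Two estimates.* If $f$ is affine on all the intervals $F_w[-1,1]+l-1$, then (2.5) gives $\|T_wH\|\le C\|\gamma_\infty-f\|_\infty$. Counting as in Lemma 2.1 and using (2.1), we obtain

$$
\text{if $2(W+1)^D$ words of equal length have $\|T_wH\|\ge\eta$, then $E_D\ge\eta/C$.} \tag{5.3}
$$

Next, let $\mathcal S$ be a fixed invertible map in dimension at most $d^2$. By Cayley–Hamilton and induction, $\mathcal S^{-s}$ is a combination of $\mathrm{Id},\dots,\mathcal S^{d^2-1}$ with coefficients bounded by $C^{s+1}$. Hence every linear map $\Psi$ satisfies

$$
\max_{s\le a<s+d^2}\|\Psi(\mathcal S^a)\|\ge C^{-s-1}\|\Psi(\mathrm{Id})\|. \tag{5.4}
$$

*Case 1: some active word has more than $K$ runs.* Cut it into $N$ blocks that each contain a change. By Lemma 3.3, it has the form $u_1zu_2$, where $z$ contains a change and $T_z$ is $1$-stable. For each $s\ge1$, equations (3.2) and (5.4) give $w=u_1z^{1+a}u_2$ with $a\ge s$ and $\|T_wH\|\ge C^{-s}$.

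By (3.1), we can select $\lceil(s-1)/4\rceil$ disjoint factors of $w$ of length four with $\kappa\ge2$. The matrix of such a factor is a combination of the matrices of the other words of length four, since otherwise a functional would isolate it. There are finitely many such words. Each selected factor can therefore be replaced by a different one while losing at most a constant factor in $\|T_wH\|$.

Keeping or replacing the factors in turn gives at least $2^{(s-1)/4}$ words of equal length with norm at least $C^{-s}$, for a larger $C$. Taking $s\asymp D$ in (5.3) gives $\log(1/E_D)\le CD$.

*Case 2: all active words have at most $K$ runs, and one has two long runs.* Here $\beta_n$ is polynomially bounded. By (5.4), we can lengthen one of the two runs by at least $s$ letters and keep $\|T_wH\|\ge C^{-s}$. Now transfer length to the other run, applying (5.4) to the map in Lemma 3.4. This gives $\lfloor s/d^2\rfloor$ words of equal length with norm at least $C^{-s}$, again for a larger $C$. Taking $s\asymp(W+1)^D$ gives $\log\log(1/E_D)\le CD$.

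*The remaining case.* Otherwise $\beta_n$ is bounded, by Proposition 3.5. The interpolants then have boundedly many breakpoints. Along a subsequence these breakpoints converge, so $\gamma_\infty$ is CPwL, contrary to assumption.

If $p=1$, Theorem 1.2 gives the same contradiction in Case 2. Example 5.2 shows that the doubly exponential rate occurs for $p=2$. ∎

### 5.4. Stage-dependent forcing

**Proposition 5.4.** *There is a scalar recursion $\gamma_{r+1}=V\gamma_r+\lambda_rh$, with one fixed hat $h$, such that $\operatorname{br}(\gamma_n)\le2n+1$ and, for every width $W$,*

$$
D_W(\gamma_n)\ge\frac n{W(W+1)}-1.
$$

*Proof.* Take $(V\gamma)(t)=\gamma(2t)$ and $\gamma_0=0$. Let $h$ be the hat on $[\frac12,1]$ with peak $h(\frac34)=1$, and choose the $\lambda_r$ algebraically independent over $\mathbb Q$. Then

$$
\gamma_n(t)=\sum_{r<n}\lambda_rh(2^{n-1-r}t)
$$

takes the values $\lambda_0,\dots,\lambda_{n-1}$ at rational points. The value of a ReLU network at a rational point lies in the field generated by its parameters, so at least $n$ parameters are needed. A network of width $W$ and depth $D$ has at most $(D+1)W(W+1)$ of them. ∎

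Thus the linear depth obtained in [2, 3] for forcing in a fixed span cannot be replaced by the logarithm of the breakpoint count.

## 6. Conclusions

For homogeneous refinement of CPwL curves with an invariant support window, the number of breakpoints determines the least ReLU depth, up to an additive constant and a factor that tends to one with the width. At a fixed large width, the linear depth of [1] is either of optimal order or can be lowered to logarithmic or constant depth. The logarithmic regime requires the vector-valued setting. The same trichotomy holds under stationary affine forcing.

We have not controlled the size of the weights or optimized the width threshold. It remains open whether the factor $\log\log W$ in (1.1) can be removed, and whether the leading constant is also one for forcing with irrational breakpoints.
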